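# Group Cyclic Permutation Tests in Linear Models: Sharp Sample Size, Power at the Threshold, and Extension to Sign Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The cyclic permutation test ranks a statistic among $N$ permuted copies whose order does not depend on the nuisance coefficients. It is exact under exchangeable errors, but with $p$ nuisance covariates it needs about $Np$ observations. Li, Zhou and Zhang (2026) extended it to arbitrary permutation groups. We ask how few observations the best group needs. For $p\ge2$ and almost every design, the answer is exactly $(p+1)s(N)$, where $s(N)$ is the sum of the prime factors of $N$. The lower bound covers every permutation group and every statistic, linear or not. In particular, rejection at level $0.05$ is possible if and only if $n\ge9(p+1)$.

For Gaussian designs, power jumps at this threshold. Right up to it, a group computed by optimal matching has at least the local power that the unmatched group would have with no nuisance covariates. At small levels $\alpha$, with $\rho=p\log(1/\alpha)/n$ small, the best group loses efficiency of order $\rho$ relative to the $t$-test. The best group chosen without looking at the tested regressor loses order $\sqrt\rho$. We also find the leading order of the threshold when sign changes are allowed.

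## 1 Introduction

A permutation test turns a symmetry of the noise into an exactly calibrated p-value. In regression it must first remove the nuisance coefficients, and doing so costs observations. We determine this cost in the model

$$Y=Z\beta+bX+\epsilon, \tag{1}$$

where $Z\in\mathbb R^{n\times p}$ and $X\in\mathbb R^n$ are fixed and the null hypothesis is $H_0:b=0$.

**Assumption 1 (Exchangeable noise).** $P\epsilon\overset d=\epsilon$ for every permutation matrix $P$.

The cyclic permutation test (CPT) of Lei and Bickel (2021) compares $N\ge1/\alpha$ cyclic shifts of one linear statistic and asks for $n/p>N-1$. Wen, Wang and Wang (2025) and Guan (2024) need only $n>2p$, but they obtain bounds on the Type I error rather than a uniform p-value. Pouliot (2024) and Halkiewicz (2026) keep the uniform p-value by using block permutations and sign flips. Li, Zhou and Zhang (2026) treat the group itself as something to optimize. They define CPT for an arbitrary group of order $N$ and again state the condition $n/p>N-1$.

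Their viewpoint suggests three questions: (i) how few observations does the best group need; (ii) how much power remains near that limit, and how much comes from adapting the group to the design; and (iii) what changes under other symmetries of the noise?

First, we prove that $N$ distinct statistics require exactly $(p+1)s(N)$ observations (Theorem 1). The construction is a product of short cycles and modestly extends earlier ones. The main work is the converse, which shows that no group, abelian or not, saves even one observation. To our knowledge, no lower bound valid for all groups was known.

Second, we choose the cycles by solving assignment problems. With cycles fixed in advance, local power fades to the level as $p/n$ approaches the threshold. With matched cycles it does not (Theorem 2). At small levels we bound the power of all groups and find the order of the optimal efficiency loss, with and without adaptation (Theorem 3).

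Finally, we show that block sign flips are optimal to leading order among all groups of signed permutations (Theorem 4).

Section 2 reviews the tests involved. Section 3 treats sample size and Type II error, Section 4 treats other symmetries, and Section 5 concludes. The supplement contains further attributions and all proofs.

**Notation.** We write $s(N)$ for the sum of the prime factors of $N$, counted with multiplicity. Thus $s(1)=0$, $s(20)=9$ and $s(MN)=s(M)+s(N)$. Put $s_\alpha=\min\{s(N):N\ge1/\alpha\}$. The matrix $H^M$ projects onto the column space of $M$. Representations are complex, and $\log$ is the natural logarithm.

## 2 Preliminaries

### 2.1 CPT and its group version

Let $G$ be a group of permutation matrices. The group CPT of Li, Zhou and Zhang (2026, Section 3.4) finds $\eta$ such that

$$Z^TP\eta\ \text{ is the same for all }P\in G, \tag{2}$$

and ranks $\eta^TY$ among the values $\eta^TPY$. The original CPT is the case where $G$ shifts $N$ equal blocks cyclically.

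The condition $n/p>N-1$ comes from counting equations in (2). But every $G$-invariant vector solves (2), and such a vector makes all the statistics equal. The relevant quantity is the number of *distinct* statistics. We will see that $n/p>N-1$ is neither necessary nor sufficient for $N$ of them.

### 2.2 Projection tests

Pouliot (2024) solves (2) by projecting $X$ away from all the matrices $PZ$. Halkiewicz (2026) applies this idea to sign flips on disjoint supports, and his Proposition 3.9 replaces sign symmetry by swaps within pairs. Counting dimensions in that construction gives level $\alpha$ with $2(p+1)\lceil\log_2(1/\alpha)\rceil$ observations. This is the best bound we can extract from earlier work.

### 2.3 RPT and PALMRT

The residual permutation test (RPT) of Wen, Wang and Wang (2025) and the permutation-augmented test (PALMRT) of Guan (2024) use a different projection for each permutation. They pay for this with a conservative minimum and with the bound $2\alpha$, respectively. Neither ranks a single statistic over an orbit, so our lower bounds do not apply to them.

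## 3 From counting equations to counting representations

### 3.1 Group CPT with an arbitrary statistic

Let $T:\mathbb R^n\to\mathbb R$ be measurable. Both $G$ and $T$ may depend on $(X,Z)$ and on external randomness. The p-value is $\phi=\phi(Y)$, where

$$\phi(y)=\frac1{|G|}\sum_{P\in G}\mathbb 1\{T(Py)\ge T(y)\}.$$

**Condition 1 (Nuisance-free ranking).** For all $P,Q\in G$, $y\in\mathbb R^n$ and $\beta\in\mathbb R^p$, the sign of $T(Py)-T(Qy)$ is unchanged when $y$ is replaced by $y+Z\beta$.

We call a pair $(G,T)$ satisfying Condition 1 a *group test*. Under $H_0$ it has $\phi(Y)=\phi(\epsilon)$. Hence $\mathbb P(\phi\le\alpha)\le\alpha$ whenever the law of $\epsilon$ is $G$-invariant (Hoeffding, 1952).

The *resolution* $N$ of a group test is the number of distinct functions $T\circ P$. Always $\phi\ge1/N$, so rejection at level $\alpha$ requires $N\ge1/\alpha$.

Every solution of (2) gives a group test. So does every jointly invariant pool of linear statistics, however it was constructed.

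**Proposition 1.** *Let $\eta_1,\dots,\eta_N$ be distinct vectors and let $\Gamma$ be a transitive permutation group on $\{1,\dots,N\}$. Suppose the null law of $(\eta_k^TY)_{k\le N}$ is $\Gamma$-invariant for every $\beta$ and every exchangeable $\epsilon$. Then the functions $y\mapsto\eta_k^Ty$ are the functions $T\circ P$ of a group test.*

Define

$$W_G=\{w\in\mathbb R^n:Z^TPw=0\text{ for all }P\in G\}.$$

Let $\Pi_G$ be the projection onto $W_G$, and let $G^\circ$ be the subgroup that fixes $W_G$ pointwise.

**Lemma 1.** *Every group test satisfies $\phi(y)=\phi(\Pi_Gy)$, and its resolution divides $|G:G^\circ|$.*

**Lemma 2.** *For Lebesgue-almost every $Z$, the following holds for all groups $G$ of permutation or signed permutation matrices. If an irreducible representation of dimension $d$ occurs $m$ times in $\mathbb C^n$, then it occurs $\max(m-pd,0)$ times in $W_G\otimes\mathbb C$.*

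We call such a $Z$ *generic*. For the cyclic shift of $N$ blocks, each nontrivial character has $m=\lfloor n/N\rfloor$. So for generic $Z$, all statistics of the original CPT coincide unless $n\ge(p+1)N$.

### 3.2 The smallest sample size

**Algorithm 1 (Product of cycles).** The inputs are $(X,Z)$ and integers $\ell_j\ge2$, $t_j\ge p+1$ for $j=1,\dots,J$, with $\sum_j\ell_jt_j\le n$.

1. Take disjoint blocks $B_j$ of $\ell_jt_j$ rows, and divide $B_j$ into $t_j$ ordered tuples of length $\ell_j$.
2. Let $P_j$ rotate every tuple of $B_j$ by one step and fix all other rows. Put $G=\langle P_1,\dots,P_J\rangle$.
3. Let $W_j$ consist of the vectors that are supported on $B_j$, sum to zero on each tuple, and are orthogonal to the columns of $P_j^aZ$ for all $a$.
4. Let $\eta_j$ be the projection of $X$ onto $W_j$. Return $G$ and $T(y)=\eta^Ty$, where $\eta=\sum_j\eta_j$.

**Theorem 1.** *Let $p\ge2$ and $N\ge2$.*

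*(a) If $Z$ is generic, every group test of resolution $N$ has*
$$n\ge(p+1)\,s(N).$$

*(b) Suppose $n\ge(p+1)s(N)$. Run Algorithm 1 with fixed tuples, taking the $\ell_j$ to be the prime factors of $N$. For every $Z$ and almost every $X$, the result is a group test of resolution $N$. Under $H_0$, if $\epsilon$ is exchangeable and has a density, $\phi$ is uniform on $\{1/N,\dots,1\}$. For every noise law, $\mathbb P(\phi=1/N)\to1$ as $b\to+\infty$.*

Consequently, for generic $Z$ and $p\ge2$, **some group test can reject at level $\alpha$ if and only if $n\ge(p+1)s_\alpha$**. Every prime $q$ satisfies $q\ge3\log_3q$, so

$$3\log_3(1/\alpha)\le s_\alpha\le3\lceil\log_3(1/\alpha)\rceil. \tag{3}$$

*Proof sketch of (a).* By Lemma 2, a representation of dimension $d$ survives in $W_G$ only if it occurs more than $pd$ times. We add the surviving representations one at a time, largest first. Each multiplies the available resolution by an integer, and we charge that gain to the orbits in which the representation occurs. A submodularity argument shows that an orbit of $k$ rows is charged at most $k$. Summing over orbits gives the bound.

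**Table 1.** Smallest $n$ that permits rejection, for generic $Z$ and $p\ge2$. The first three rows follow from Lemmas 1 and 2.

| Group | $\alpha=0.1$ | $0.05$ | $0.01$ | $5\times10^{-8}$ |
|---|---|---|---|---|
| Cyclic shifts of equal blocks | $10(p+1)$ | $20(p+1)$ | $100(p+1)$ | $2\times10^7(p+1)$ |
| All permutations of equal blocks | $12p+4$ | $12p+4$ | $20p+5$ | $110p+11$ |
| Blockwise swaps within pairs | $8(p+1)$ | $10(p+1)$ | $14(p+1)$ | $50(p+1)$ |
| **Best of all groups** | $7(p+1)$ | $9(p+1)$ | $13(p+1)$ | $47(p+1)$ |

**Remark.** An intercept need not be counted in $p$, because $\eta$ sums to zero. If $N$ is not a power of two, no $P\in G$ sends $\eta$ to $-\eta$. The two-sided statistic $|T|$ then has resolution $N$ as well.

The hypothesis $p\ge2$ cannot be dropped. For $p=1$, let $S_3$ act simultaneously on three triples. Its two-dimensional representation survives by Lemma 2, which gives resolution $6$ with $n=9<2s(6)$.

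### 3.3 Type II error analysis

A test that only just exists might have almost no power. We examine this in the following model, which is not needed for validity.

**Assumption 2 (Gaussian design).** The rows of $Z$ are i.i.d. centered Gaussian with nonsingular covariance, and $X=Z\theta+\xi$. The vectors $\xi$ and $\epsilon$ are $N(0,I_n)$, and $Z,\xi,\epsilon$ are independent.

#### 3.3.1 Algorithm design

Algorithm 1 leaves the tuples free. We choose them so that all rotations of the residual of $X$ are already nearly orthogonal to $Z$. The projection in Step 4 then removes almost nothing from that residual.

Let $R$ be the cyclic shift of $\mathbb R^\ell$, restricted to the vectors with sum zero. Write it in an orthonormal basis whose first vector is proportional to $(\ell-1,-1,\dots,-1)$. Then $R$ is orthogonal with distinct eigenvalues, and

$$R^\ell=I,\qquad \sum_{a=0}^{\ell-1}R^a=0,\qquad (R^a)_{11}=-\frac1{\ell-1}\quad(0<a<\ell). \tag{4}$$

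**Algorithm 2 (Matched tuples).** Use only the $\ell t$ rows of one block.

1. Append $\ell-2$ independent standard Gaussian columns to $X$ and regress each of the $\ell-1$ columns on $Z$. Apply Gram–Schmidt to the residuals, giving $U\in\mathbb R^{\ell t\times(\ell-1)}$ with rows $u_i$.
2. Split the rows by index into sets $C_0,\dots,C_{\ell-1}$ of size $t$.
3. For $0<a<\ell$, find the bijection $\pi_a:C_0\to C_a$ that minimizes $\sum_{i\in C_0}\|u_{\pi_a(i)}-u_iR^a\|^2$.
4. Return the tuples $(i,\pi_1(i),\dots,\pi_{\ell-1}(i))$ for $i\in C_0$.

Step 3 consists of assignment problems, so the algorithm runs in polynomial time. It never uses $Y$, so the test remains valid for every design.

#### 3.3.2 Power at a fixed level

Let $\Phi$ be the standard normal distribution function, and put $\Psi_\ell(\lambda)=\int\Phi(z+\sqrt\lambda)^{\ell-1}\,d\Phi(z)$.

**Theorem 2.** *Suppose Assumption 2 holds. Fix $\ell_1,\dots,\ell_J\ge2$ with product $N$. Let $p/n\to\gamma$, $\ell_jt_j/n\to f_j>\ell_j\gamma$, and $b=h/\sqrt n$ with $h>0$. Then Algorithm 1 satisfies*

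$$\mathbb P(\phi\le1/N)\to\prod_{j=1}^J\Psi_{\ell_j}(\lambda_j),\qquad
\lambda_j=\begin{cases}h^2(f_j-\ell_j\gamma)&\text{for fixed tuples},\\[4pt] h^2\dfrac{\ell_j}{\ell_j-1}(f_j-\gamma)&\text{for matched tuples}.\end{cases}$$

**Remark.** The matched $\lambda_j$ always exceeds $h^2f_j$, which is the fixed-tuple value with no nuisance covariates.

For example, take $\alpha=0.05$, $(\ell_1,\ell_2)=(4,5)$ and $f_j=\ell_j/9$. As $\gamma\uparrow1/9$, the power with fixed tuples falls to $0.05$ for every $h$. With matched tuples it stays above $\Psi_4(4h^2/9)\Psi_5(5h^2/9)$, and in the limit $\|\eta\|^2$ is at least $7/8$ of the least-squares information $\|(I-H^Z)X\|^2$. For $\gamma>1/9$, every group test has power zero.

When $J=1$, choosing the tuples is the row-ordering step that Lei and Bickel (2021, Section 2.4) handle with a genetic algorithm. Under the conditions of Theorem 2, Lemma 5 shows that matching makes the CPT contrast asymptotically equal to the least-squares contrast.

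#### 3.3.3 Efficiency at small levels

Put $L=\log(1/\alpha)$ and consider a sequence of problems with

$$p\to\infty,\qquad L\to\infty,\qquad pL/n\to\rho\in(0,\infty),\qquad b=\sqrt{2\tau L/n}.$$

The power of the $t$-test tends to one if $\tau>1$ and to zero if $\tau<1$.

Let $\tau_{\rm ad}$ be the infimum of the $\tau$ for which some sequence of group tests has power tending to one. Define $\tau_{\rm fix}$ in the same way, but require $G$ to be chosen without looking at $X$. The statistic may depend on $X$ in both cases.

**Theorem 3.** *Under Assumption 2, both $\tau_{\rm ad}$ and $\tau_{\rm fix}$ are finite if $\rho<\frac13\log3$ and infinite if $\rho>\frac13\log3$. For $\rho\le1/50$,*

$$1+\rho\le\tau_{\rm ad}\le\frac1{1-18\rho},\qquad\qquad 1+2\sqrt\rho\le\tau_{\rm fix}\le\frac1{1-7\sqrt\rho}.$$

Thus adapting the group to $X$ reduces the optimal loss from order $\sqrt\rho$ to order $\rho$.

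## 4 Replacing exchangeability by other symmetries

Algorithm 1 needs only the invariance of $\epsilon$ under $G$. It therefore remains exact when errors are exchangeable only within strata, provided each tuple lies in one stratum.

If the errors are symmetric about zero, sign changes are available too. Condition 1 makes sense unchanged for groups of signed permutation matrices.

**Theorem 4.** *Let $p\ge1$ and let $Z$ be generic. Every group test of resolution $N\ge2$ based on signed permutations has $n>p\log_2N$. Conversely, for every $Z$, sign flips of $J$ disjoint blocks give resolution $2^J$ when $n\ge(p+1)J$.*

The second statement is the disjoint-support construction of Halkiewicz (2026). The first shows that it is optimal to leading order as $p$ and $1/\alpha$ grow, even if the errors are also exchangeable. By (3), giving up sign symmetry multiplies the required sample size by $3\log_32\approx1.89$ in this limit.

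## 5 Conclusion

The sample size needed for $N$ nuisance-free permuted statistics is governed by the sum of the prime factors of $N$. For Gaussian designs, matched groups keep nontrivial local power up to that limit.

The threshold is proved for generic designs, and designs with repeated rows can need fewer observations. The power results are asymptotic, and we have not studied the finite-sample gain from matching. The exact values of $\tau_{\rm ad}$ and $\tau_{\rm fix}$ remain open.

---

# Supplementary material

## A Literature review

**Choice of group.** Koning and Hemerik (2024) gain power from subgroups that spread out the orbit of the signal. Wang, Wang, Wang and Zou (2025) and Li, Zhou and Zhang (2026) adapt subgroups to the design for PALMRT. D'Haultfœuille and Tuvaandorj (2024) permute within strata of identical nuisance rows. The projection $\Pi_G$ is Pouliot's (2024).

**Tools.** Lemma 3 uses the extremal-subspace argument familiar from Harder–Narasimhan filtrations. See Beck and Lecouvey (2022) for other uses of invariant submodular functions. The way we sum over orbits follows the proof of Shearer's inequality (Chung et al., 1986). The base $3$ in (3) also appears in the maximal order of abelian permutation groups (Bercov and Moser, 1965). Lemma 6 adapts the change-of-measure converse for the Gaussian channel (see Polyanskiy, Poor and Verdú, 2010).

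**Quoted results.** Besides elementary representation theory, we use three facts.

- *Jordan's theorem.* A primitive group of degree $k$ that contains a cycle of prime length $q<k$ is doubly transitive (Wielandt, 1964, §13).
- *Burnside's theorem.* A transitive group of prime degree $q$ is doubly transitive or, after relabeling, is a group of affine maps of $\mathbb F_q$ containing all translations (Wielandt, 1964, §11).
- *The Bai–Yin bound.* Suppose $t\to\infty$ and $\limsup p/t<1$. There are constants $c,c'>0$ such that, with probability tending to one, all singular values of a real or complex standard Gaussian $t\times p$ matrix lie in $[c\sqrt t,c'\sqrt t]$ (Bai and Silverstein, 2010, Chapter 5).

## B Proofs for the sample-size threshold

### B.1 Proof of Proposition 1

Taking $\epsilon=0$ shows that $Z^T\eta_k$ does not depend on $k$.

Next take $\beta=0$, and let $\epsilon$ be a uniformly random coordinate vector. Then $(\eta_k^TY)_k$ is a random row of the matrix $(\eta_1,\dots,\eta_N)$. For $\sigma\in\Gamma$, invariance says that this matrix and $(\eta_{\sigma(1)},\dots,\eta_{\sigma(N)})$ have the same multiset of rows. So some permutation matrix sends every $\eta_k$ to $\eta_{\sigma(k)}$.

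The group $G$ of permutation matrices that preserve the set $\{\eta_k\}$ is therefore transitive on it. Take $T(y)=\eta_1^Ty$. ∎

### B.2 Proof of Lemma 1

Let $c_{P,Q}(y)$ be the sign of $T(Py)-T(Qy)$. For $S\in G$, Condition 1 gives

$$c_{P,Q}(y+SZ\beta)=c_{PS,QS}(S^{-1}y+Z\beta)=c_{PS,QS}(S^{-1}y)=c_{P,Q}(y).$$

Every vector of $W_G^\perp$ is a sum of vectors $SZ\beta$. Hence each $c_{P,Q}$ depends only on $\Pi_Gy$, and so does $\phi$.

Let $P\in G^\circ$ have order $r$. Then $\Pi_GP=\Pi_G$, so the differences $T(P^{a+1}y)-T(P^ay)$, $0\le a<r$, all have the same sign. They sum to zero, so they vanish.

Thus $G^\circ$ lies in the subgroup $\{P:T\circ P=T\}$, whose index is the resolution. ∎

### B.3 Proof of Lemma 2

Fix $G$ and an irreducible representation $V$. The equivariant maps $V\to\mathbb C^n$ form a space of dimension $m$. Choose a basis $A_1,\dots,A_m$ of this space, written as $n\times d$ matrices. Their $md$ columns form a basis of the $V$-isotypic component, so they are linearly independent.

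The image of an equivariant map $A$ is $G$-invariant. It therefore lies in $W_G\otimes\mathbb C$ exactly when $Z^TA=0$. So the required multiplicity is the nullity of the map $A\mapsto Z^TA$. This map has a $pd\times m$ matrix whose entries are linear in $Z$.

For complex $Z$, the matrices $Z^TA_1,\dots,Z^TA_m$ can be prescribed freely. Some minor of order $\min(m,pd)$ is thus a nonzero polynomial in $Z$, and its real zeros form a null set. There are only finitely many pairs $(G,V)$. ∎

### B.4 Two inequalities for finite groups

**Lemma 3.** *Let $V$ be an irreducible representation of a finite group $G$, and let $M$ be a normal subgroup. For a subspace $F\subseteq V$, let $M_F$ be its pointwise stabilizer in $M$. Then*

$$\log|M:M_F|\ge\frac{\dim F}{\dim V}\log|M:M_V|.$$

*Proof.* Let $\psi(F)$ be the left side minus the right side. We have $M_{F+F'}=M_F\cap M_{F'}$ and $M_{F\cap F'}\supseteq M_FM_{F'}$. The product formula for subgroups gives $|M_{F+F'}||M_{F\cap F'}|\ge|M_F||M_{F'}|$. Hence

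$$\psi(F+F')+\psi(F\cap F')\le\psi(F)+\psi(F').$$

The function $\psi$ takes finitely many values, and the sum of two minimizers is again a minimizer. So there is a unique largest minimizer.

Since $M$ is normal, $\psi(gF)=\psi(F)$ for all $g\in G$. The largest minimizer is therefore $G$-invariant and equals $0$ or $V$. Both have $\psi=0$, so $\psi\ge0$. ∎

Now let $V_1,\dots,V_r$ be irreducible representations of $G$ with dimensions $d_1\ge\dots\ge d_r$. Put

$$G_0=G,\qquad G_i=G_{i-1}\cap\ker V_i,\qquad a_i=|G_{i-1}:G_i|.$$

**Lemma 4.** *Let $G$ act transitively on $k$ points, and let $\mu_i$ be the multiplicity of $V_i$ in this permutation representation. Then*

$$\text{(i)}\quad\sum_i\frac{\mu_i}{d_i}\log a_i\le\log k,\qquad\qquad\text{(ii)}\quad\Sigma:=\sum_i\frac{3\mu_i}{2d_i+1}\,s(a_i)\le k.$$

*Proof of (i).* For any subgroup $H$, the product formula gives

$$|G_{i-1}:(G_{i-1}\cap H)G_i|=|HG_{i-1}:HG_i|. \tag{5}$$

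The product of these indices over $i$ divides $|G:H|$.

Take $H$ to be a point stabilizer. By Frobenius reciprocity, the $H$-fixed subspace $F$ of $V_i$ has dimension $\mu_i$. It is fixed pointwise by $(G_{i-1}\cap H)G_i$. Lemma 3 with $M=G_{i-1}$ then bounds $(\mu_i/d_i)\log a_i$ by the logarithm of (5). Summing over $i$ proves (i).

*Proof of (ii).* Let $K$ be the kernel of the action, and put $\Gamma=G/K$. Call $i$ *active* if $\mu_i>0$ and $a_i>1$. Only active indices contribute to $\Sigma$, and we may assume there is one. An active $V_i$ is nontrivial, so $\mu_id_i\le k-1$.

For active $i$ we have $K\subseteq\ker V_i$, so (5) with $H=K$ equals $a_i$. The product of the active $a_i$ therefore divides $|\Gamma|$, and

$$\sum_{i\text{ active}}s(a_i)\le s(|\Gamma|). \tag{6}$$

**Case 1: some prime $q>k/2$ divides $|\Gamma|$.** An element of order $q$ is a $q$-cycle. Also $\Gamma$ is primitive: if it preserved $u$ blocks of size $v$ with $u,v\le k/2$, its order would divide $u!(v!)^u$. The theorems of Jordan and Burnside leave two possibilities.

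Suppose $\Gamma$ is doubly transitive. Its permutation representation has one nontrivial constituent, of dimension $k-1$ and multiplicity one. Since $s(|\Gamma|)\le s(k!)\le2+3+\dots+k$, inequality (6) gives

$$\Sigma\le\frac3{2k-1}\cdot\frac{(k-1)(k+2)}2\le k.$$

The last step is equivalent to $(k-2)(k-3)\ge0$.

Otherwise $k=q$ and $\Gamma$ is affine, of order $qd$ say. Each nontrivial constituent is spanned by one orbit of the $d$ multipliers on the nontrivial additive characters. It has dimension $d$ and multiplicity one. So

$$\Sigma\le\frac{3(q+s(d))}{2d+1}\le q.$$

The last step is an equality for $d=1$. For $d\ge2$ we have $q\ge3$, and it follows from $3s(d)\le3d\le2(d-1)q$.

**Case 2: all primes dividing $|\Gamma|$ are at most $k/2$.** Since $k$ divides $|\Gamma|$, it is composite. Let $c$ be the maximum of $q/\log q$ over primes $q\le k/2$, so that $s(a_i)\le c\log a_i$ for active $i$. Let $d$ be the dimension of the first active representation, which is the largest active dimension. By (i),

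$$\Sigma\le\frac{3d}{2d+1}B,\qquad\text{where}\quad B:=\sum_i\frac{\mu_i}{d_i}s(a_i)\le c\log k. \tag{7}$$

For $k\ge16$ we have $c\le(k/2)/\log(k/2)$ and $\log k/\log(k/2)\le4/3$. Hence $\Sigma\le\frac32\cdot\frac k2\cdot\frac43=k$.

For smaller $k$, the following table shows that (7) suffices whenever $d\le d^*$. For $k=6$ and $d\le2$, the number $2B$ is an integer, so the last row uses $B\le5$.

| $k$ | 4 | 6 | 8 | 9 | 10 | 12 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|
| Bound on $c\log k$ | 4 | 5.17 | 6 | 6.34 | 7.16 | 7.72 | 9.50 | 9.75 |
| $d^*$ | 1 | 2 | 3 | 8 | 5 | 11 | 13 | 14 |
| Bound on $\Sigma$ | 4 | 6 | 7.72 | 8.96 | 9.77 | 11.08 | 13.73 | 14.13 |

Since $d\le k-1$, the only remaining cases have $k\in\{4,6,8,10\}$ and $d>d^*$. In these cases $d\ge k/2$, so the first active representation has multiplicity one.

Its kernel in $\Gamma$ fixes this representation and the constants. The kernel therefore has at least $d+1>k/2$ orbits. The orbits of a normal subgroup have equal size, so the kernel is trivial. No later index is then active, and (6) gives $\Sigma\le3s(|\Gamma|)/(2d+1)$.

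The order of $\Gamma$ divides $k!$ and has no prime factor above $k/2$. For $k=4,6,8,10$ it therefore divides $2^3$, $2^43^2$, $2^73^2$ and $2^83^45^2$, respectively. The resulting bounds on $\Sigma$ are

$$\tfrac35\cdot6\le4,\qquad\tfrac37\cdot14=6,\qquad\tfrac39\cdot20\le8,\qquad\tfrac3{13}\cdot38\le10.$$

This proves (ii). ∎

### B.5 Proof of Theorem 1

**(a)** Let $V_1,\dots,V_r$ be the distinct irreducible constituents of $W_G\otimes\mathbb C$, in decreasing order of dimension. Then $G_r=G^\circ$. By Lemma 1, $N$ divides $\prod_ia_i$, so $s(N)\le\sum_is(a_i)$.

By Lemma 2, the multiplicity $m_i$ of $V_i$ in $\mathbb C^n$ is at least $pd_i+1$. Summing Lemma 4(ii) over the orbits of $G$ on the rows gives

$$n\ge\sum_i\frac{3m_i}{2d_i+1}s(a_i)\ge\sum_i\frac{3(pd_i+1)}{2d_i+1}s(a_i)\ge(p+1)s(N).$$

The last step uses $3(pd+1)-(p+1)(2d+1)=(p-2)(d-1)\ge0$.

**(b)** Since $\sum_j\ell_j=s(N)$, we can take all $t_j\ge p+1$. The vectors on $B_j$ that sum to zero on each tuple form a space of dimension $(\ell_j-1)t_j$. On this space $\sum_aP_j^a=0$, so Step 3 imposes at most $(\ell_j-1)p$ further independent constraints. Thus $W_j\ne0$, and $\eta_j\ne0$ for almost every $X$.

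Each $W_j$ is $G$-invariant and orthogonal to $Z$, which gives Condition 1.

Suppose $P_j^a\eta_j=\eta_j$ with $0<a<\ell_j$. Since $\ell_j$ is prime, $\eta_j$ would be constant on each tuple and hence zero. So the $N$ vectors $P\eta$ are distinct.

If $\epsilon$ has a density, the $N$ statistics are almost surely distinct. Under $H_0$, invariance gives all their ranks the same law, so $\phi$ is uniform.

Finally, $\eta$ is the projection of $X$ onto the invariant space $\bigoplus_jW_j$. Hence

$$T(Y)-T(PY)=\tfrac b2\|\eta-P\eta\|^2+(\eta-P^T\eta)^T\epsilon.$$

For every $P\ne I$, this tends to $+\infty$ with $b$. ∎

## C Analysis of Type II error

### C.1 The geometry of one block

We restrict all vectors to one block and drop the index $j$. Let $v$ be the residual of $X$ on $Z$ within the block.

**Lemma 5.** *Suppose Assumption 2 holds, $\ell$ is fixed, $t\to\infty$ and $\limsup p/t<1$. Put $\kappa=\ell(t-p)$ for fixed tuples and $\kappa=\frac\ell{\ell-1}(\ell t-p)$ for matched tuples. Then*

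$$\eta^TP^a\eta=\kappa\{\mathbb 1(a=0)-1/\ell+o_P(1)\},\qquad0\le a<\ell.$$

*For matched tuples, also $\|\eta-v\|=o_P(\|v\|)$.*

*Proof for fixed tuples.* Let $\Pi$ be the projection onto $W$. It commutes with $P$, so $\eta^TP^a\eta=\xi^T\Pi P^a\xi$. By Lemma 2, almost surely each nontrivial character of $\langle P\rangle$ occurs $t-p$ times in $W\otimes\mathbb C$. Given $Z$, the quadratic form therefore has mean $(t-p)\{\ell\,\mathbb 1(a=0)-1\}$ and variance at most $2(\ell-1)(t-p)$. Chebyshev's inequality gives the claim.

*Proof for matched tuples.* Below, unmarked matrix norms are operator norms.

**Step 1: the law of the design given $U$.** Consider the pair consisting of the frame $U$ and the column space of $Z$, which is orthogonal to $U$. Its law is rotation invariant. The orthogonal group is transitive on such pairs, so there is only one invariant law.

The tuples and the space $W$ depend only on this pair. To bound the distance from the columns of $U$ to $W$, we may therefore assume that $U$ is a uniform frame and

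$$Z=(I-UU^T)\Xi,$$

where $\Xi$ is a standard Gaussian $\ell t\times p$ matrix independent of $U$.

**Step 2: an exactly invariant subspace near $U$.** Let $\pi_0$ be the identity, and orient $P$ so that $(Py)_{\pi_a(i)}=y_{\pi_{a+1}(i)}$, with $a$ taken modulo $\ell$. Let $\tilde U$ be the matrix whose row $\pi_a(i)$ is $u_iR^a$. Then

$$P\tilde U=\tilde UR,$$

and $\|U-\tilde U\|_F^2$ is the sum of the optimal assignment costs.

A uniform frame can be written as $\Xi_0(\Xi_0^T\Xi_0)^{-1/2}$ with $\Xi_0$ standard Gaussian. This is within $o_P(1)$ of $\Xi_0/\sqrt{\ell t}$ in Frobenius norm.

For $\Xi_0/\sqrt{\ell t}$, each optimal cost is $1/\ell$ times the squared 2-Wasserstein distance between two empirical measures of $t$ standard Gaussian points in $\mathbb R^{\ell-1}$. Both measures converge in that distance to the standard Gaussian law. The square root of an optimal cost is Lipschitz in the matrix, so $\|U-\tilde U\|_F=o_P(1)$.

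**Step 3: the constraints are well conditioned.** Put $\tilde Z=(I-H^{\tilde U})\Xi$ and

$$M=(Z,PZ,\dots,P^{\ell-1}Z),\qquad\tilde M=(\tilde Z,P\tilde Z,\dots,P^{\ell-1}\tilde Z).$$

Step 2 gives $\|UU^T-H^{\tilde U}\|=o_P(1)$. Since $\|\Xi\|=O_P(\sqrt t)$, we get $\|M-\tilde M\|=o_P(\sqrt t)$. The column space of $\tilde U$ is $P$-invariant, so $\tilde M^T\tilde U=0$. Hence $\|M^T\tilde U\|=o_P(\sqrt t)$.

Apply the unitary discrete Fourier transform to the $\ell$ column blocks of $\tilde M$. The new blocks are $\sqrt\ell\,E_\omega(I-H^{\tilde U})\Xi$. Here $\omega$ runs over the $\ell$th roots of unity, and $E_\omega$ projects onto the $t$-dimensional $\omega$-eigenspace of $P$. These blocks have mutually orthogonal ranges.

Because $R$ has distinct eigenvalues, $E_\omega(I-H^{\tilde U})$ projects onto a subspace of dimension at least $t-1$. This subspace is determined by $U$. It is real if $\omega=\pm1$, and it is orthogonal to its complex conjugate otherwise.

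Given $U$, the coordinates of $\Xi$ in a suitable orthonormal basis of this subspace therefore form a real or complex standard Gaussian matrix. By the Bai–Yin bound, the smallest singular value of $\tilde M$ is at least $c\sqrt t$ with probability tending to one. The same holds for $M$ with a smaller $c$.

**Step 4: projection.** By Step 3,

$$\|H^M\tilde U\|\le\|M^T\tilde U\|/\sigma_{\min}(M)=o_P(1).$$

The columns of $(I-H^M)\tilde U$ are orthogonal to every $P^aZ$. They also sum to zero on each tuple, because $H^M$ commutes with $P$ and $\sum_aP^a\tilde U=0$ by (4). So they lie in $W$.

The first column of $U$ is $v/\|v\|$, and we have shown that it is within $o_P(1)$ of $W$. Since $W$ is orthogonal to $Z$, the vector $\eta$ is the projection of $v$ onto $W$. Hence $\|\eta-v\|=o_P(\|v\|)$, and

$$\eta^TP^a\eta/\|v\|^2=(\tilde U^T\tilde UR^a)_{11}+o_P(1)=(R^a)_{11}+o_P(1).$$

The claim follows from (4) and $\|v\|^2\sim\chi^2_{\ell t-p}$. ∎

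### C.2 Proof of Theorem 2

Condition on the design and the tuples. The vector $(b\eta_j^TP_j^aY)_a$ is then Gaussian, with means $b^2\eta_j^TP_j^a\eta_j$ and covariances $b^2\eta_j^TP_j^{a-a'}\eta_j$.

Put $\delta_{ja}=b\eta_j^T(P_j^aY-Y)$. If $b^2\kappa\to\lambda$, Lemma 5 gives

$$(\delta_{ja})_{0<a<\ell_j}\Rightarrow\big(-\lambda+\sqrt\lambda(\zeta_a-\zeta_0)\big)_{0<a<\ell_j}, \tag{8}$$

where the $\zeta_a$ are independent standard normal variables.

In block $j$ we have $b^2\kappa\to\lambda_j$. The event $\phi\le1/N$ occurs exactly when $\delta_{ja}<0$ for all $j$ and all $a\ne0$. The blocks are independent, and by (8) block $j$ meets this requirement with probability tending to $\Psi_{\ell_j}(\lambda_j)$. ∎

### C.3 A power bound for all groups

Let $D=\sum_id_i^2$, where the sum is over the distinct constituents of $W_G\otimes\mathbb C$. For generic $Z$, Lemma 2 gives

$$\dim W_G+pD\le n. \tag{9}$$

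Define $g(x,y)=\frac x2\log(1+y/x)$, with $g(0,y)=0$. On $[0,\infty)^2$ this function is continuous, nondecreasing in each argument, and homogeneous of degree one.

**Lemma 6.** *Fix the design, let $\epsilon\sim N(0,I_n)$, and put $\Delta=|b|\,\|\Pi_GX\|$. For every group test and every $u>0$,*

$$\mathbb P(\phi\le\alpha)\le\alpha\,e^{g(D,\Delta^2)+u}+\Delta^2/u^2.$$

*Proof.* If $D=0$, then $\phi\equiv1$, so assume $D>0$. By Lemma 1, $\phi(Y)=\phi(\nu+\epsilon)$ with $\nu=b\Pi_GX$.

Let $F$ be the span of the orbit of $\nu$. Its complexification is a quotient of the regular representation, so it contains each $V_i$ at most $d_i$ times. Thus $D':=\dim F\le D$.

Put $c=\Delta^2/D$, and let $\Pi_F$ be the projection onto $F$. The law $\mathbb Q=N(0,I+c\Pi_F)$ is $G$-invariant, so $\mathbb Q(\phi\le\alpha)\le\alpha$. The log-likelihood ratio of $N(\nu,I)$ to $\mathbb Q$, evaluated at $\nu+\epsilon$, is

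$$\frac{D'}2\log(1+c)+\frac{\|\nu+\Pi_F\epsilon\|^2}{2(1+c)}-\frac{\|\Pi_F\epsilon\|^2}2.$$

Its mean is

$$\frac{D'}2\Big\{\log(1+c)-\frac c{1+c}\Big\}+\frac{\Delta^2}{2(1+c)}\le g(D,\Delta^2),$$

and its variance is $(\Delta^2+c^2D'/2)/(1+c)^2\le\Delta^2$.

By Chebyshev's inequality, it exceeds $g(D,\Delta^2)+u$ with probability at most $\Delta^2/u^2$. On the complementary event, changing measure to $\mathbb Q$ gives the first term of the bound. ∎

### C.4 Proof of Theorem 3

The design $Z$ is almost surely generic. If $\rho>\frac13\log3$, Theorem 1(a) and (3) show that eventually no group test can reject.

**Lower bounds.** We have $\Pi_GX=\Pi_G\xi$, so $\Delta^2/L\le2\tau+o_P(1)$. By (9), $D/L\le1/\rho+o(1)$. Apply Lemma 6 conditionally, with $u=L^{2/3}$. The power tends to zero whenever $g(D,\Delta^2)/L\le c+o_P(1)$ for a constant $c<1$.

If $\tau\le1+\rho$, then $1+2\tau\rho<e^{2\rho}$, so $g(1/\rho,2\tau)<1$. Hence $\tau_{\rm ad}\ge1+\rho$.

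Now suppose $G$ is chosen without looking at $X$, and put $x=pD/n\in[0,1]$. Given $Z$ and $G$, the variable $\Delta^2/b^2$ is chi-squared, with at most $n(1-x)$ degrees of freedom by (9). Therefore

$$g(D,\Delta^2)/L\le\max_{0\le x\le1}g\big(x/\rho,\,2\tau(1-x)\big)+o_P(1).$$

Let $\tau\le1+2\sqrt\rho$ and $x>0$, and put $y=\rho/x$. Then $\tau(1-x)\le1+2\sqrt\rho-x\le1+y$. So

$$g\big(x/\rho,\,2\tau(1-x)\big)\le\frac{\log(1+2y+2y^2)}{2y}<1.$$

The value at $x=0$ is zero, so by continuity the maximum is below one. Hence $\tau_{\rm fix}\ge1+2\sqrt\rho$.

**Upper bounds.** Let $(\delta_a)$ be the limit in (8), with $\delta_0=0$, and define

$$\mathcal I_\ell(\lambda)=-\mathbb E\log\Big(\frac1\ell\sum_{a=0}^{\ell-1}e^{\delta_a}\Big).$$

Fix $\ell$, $\lambda$ and $\iota$ with $\ell\rho<\iota<\mathcal I_\ell(\lambda)$. Run Algorithm 1 with $J=\lceil L/\iota\rceil$ blocks, each made of $t=\lfloor n/(\ell J)\rfloor$ tuples of length $\ell$. Then $t\to\infty$, $p/t\to\ell\rho/\iota<1$, and

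$$b^2\kappa\to\begin{cases}2\tau(\iota-\ell\rho)&\text{for fixed tuples},\\ 2\tau(\iota-\rho)\,\ell/(\ell-1)&\text{for matched tuples}.\end{cases}$$

Choose $\tau$ so that this limit equals $\lambda$. Bounding each indicator in $\phi$ by an exponential gives

$$\phi\le\frac1{|G|}\sum_{P\in G}e^{b\{T(PY)-T(Y)\}}=\exp\Big(-\sum_{j=1}^J\Lambda_j\Big),\qquad\Lambda_j=-\log\Big(\frac1\ell\sum_ae^{\delta_{ja}}\Big).$$

For each $n$, the $\Lambda_j$ are i.i.d. and satisfy $|\Lambda_j|\le\max_a|\delta_{ja}|$. Their second moments are bounded, because $\|\eta_j\|^2$ is at most a $\chi^2_{\ell t}$ variable and $b^2t$ is bounded.

By (8), $\mathbb E\Lambda_1\to\mathcal I_\ell(\lambda)>\iota$. Since $J\to\infty$, Chebyshev's inequality gives $\sum_j\Lambda_j>J\iota\ge L$ with probability tending to one. So the power tends to one, and

$$\tau_{\rm fix}\le\frac\lambda{2(\iota-\ell\rho)},\qquad\tau_{\rm ad}\le\frac\lambda{2(\iota-\rho)}. \tag{10}$$

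It remains to choose $\ell$, $\lambda$ and $\iota$. Jensen's inequality gives

$$\log\ell-\mathcal I_\ell(\lambda)\le2\log\mathbb E\sum_ae^{\delta_a/2}=2\log\{1+(\ell-1)e^{-\lambda/4}\}.$$

If $\rho<\frac13\log3$, we may therefore take $\ell=3$ and $\lambda$ large. Both bounds in (10) are then finite.

For small $\rho$, write $e^{\delta_a}=w_a/w_0$, where $w_a=\exp\{\lambda\mathbb 1(a=0)+\sqrt\lambda\zeta_a-\lambda/2\}$. Jensen's inequality gives

$$\mathcal I_\ell(\lambda)\ge\mathbb E\log w_0-\log\Big(\frac1\ell\sum_a\mathbb Ew_a\Big)\ge\frac\lambda2-\frac{e^\lambda-1}\ell.$$

So we may take $\lambda=1$ and $\iota=\frac12-\frac2\ell$.

Use $\ell=\lceil\rho^{-1/2}\rceil$ for fixed tuples and $\ell=\lceil1/(4\rho)\rceil$ for matched tuples. For $\rho\le1/50$, both choices satisfy $\ell\rho<\iota$. The denominators in (10) are at least $1-7\sqrt\rho$ and $1-18\rho$, respectively. ∎

## D Proof for signed permutations

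**Proof of Theorem 4.** The proof of Lemma 1 uses only that $G$ is a finite group of orthogonal matrices, so it applies here. Define $V_i$, $a_i$ and $m_i$ as in Section B.5. Then $N\le\prod_ia_i$ and $m_i>pd_i$.

Ignoring signs, partition the rows into orbits. Take an orbit of $k$ rows and one coordinate vector belonging to it. This vector has at most $2k$ images under $G$. The span of the $k$ coordinates is a quotient of the permutation representation on these images.

By Lemma 4(i), the multiplicities $\mu_i$ of the $V_i$ in this span satisfy

$$\sum_i\frac{\mu_i}{d_i}\log a_i\le\log(2k)\le k\log2.$$

Summing over orbits gives

$$p\log N<\sum_i\frac{m_i}{d_i}\log a_i\le n\log2.$$

For the converse, take $J$ disjoint blocks of $p+1$ rows. Each supports a nonzero vector $\eta_j$ orthogonal to $Z$. The statistic $T(y)=\sum_j\eta_j^Ty$ satisfies Condition 1 and has $2^J$ distinct images under block sign flips. ∎
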